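# ON THE LAST SAMPLE SIZE AT WHICH THE GUPTA-NAGEL CONJECTURE FAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper is concerned with the sample sizes for which the lower tail of a multinomial distribution with $k$ cells is minimized by equal cell probabilities. Gupta and Nagel conjectured that this is always so, and Gastaldi (2005) published a proof, one step of which is incorrect. We show that, for all sufficiently large $k$, the conjecture has finitely many counterexamples, and that as $k\to\infty$ the largest sample size among them is

$$\frac{2}{\pi^4}\,k\log k\left(\log\log k+\frac72\log\log\log k+\frac{\pi^2}{3}+\log\frac{64}{\pi^5}+o(1)\right)^2 .$$

Beyond this point the conjecture holds for every amplitude of the tail. Before it, the conjecture fails, with amplitude zero, for a proportion $1-o(1)$ of the sample sizes. We also obtain the corresponding threshold for each amplitude $r\le(\log k)^\gamma$, with $\gamma<1$ fixed.

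Keywords: multinomial distribution, lower tail, subset selection, least favorable configuration, ties, continuous Poisson distribution, Poisson summation

## 1. INTRODUCTION TO THE PROBLEM

Let $(X_1,\dots,X_k)$ be multinomial with $n$ trials and cell probabilities $0<\theta_1\le\dots\le\theta_k$. For an integer $r$, $0\le r<n$, the *lower tail of amplitude* $r$ is

$$\tau_r(\theta_1,\dots,\theta_k)\equiv P\Big(X_1\le\min_{j\ge2}X_j+r\Big). \qquad [1.1]$$

**Gupta-Nagel Conjecture.** For all $k,n,r$, the minimum of [1.1] is attained at the *equal probability configuration* $(1/k,\dots,1/k)$.

**Remarks**

The proof of Gastaldi (2005) has two steps. The first (his Lemma 3) reduces the problem to the slippage configurations $\theta_2=\dots=\theta_k$, on the ground that equalizing these probabilities lowers the tail. The second (his Theorem 2) shows that the tail decreases in $\theta_1$ along these configurations.

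The first step goes in the wrong direction. For $k=n=3$ and $r=0$,

$$\tau_0=(1-\theta_1)^3+6\theta_1\theta_2\theta_3 ,$$

which, for fixed $\theta_1$, is *largest* when $\theta_2=\theta_3$. The inner sum in his formula [3.10] omits the constraint on $n_{k-1}$.

It is therefore natural to ask how much of the statement can be saved. We denote by

$$\mathcal E_{k,r}\equiv\{\,n>r \mid (1/k,\dots,1/k)\text{ does not minimize }\tau_r\,\} \qquad [1.2]$$

the set of *exceptional sample sizes*. Our object is to determine, for large $k$, where this set ends and how many elements it has.

The difficulty lies in the precision required. At equal probabilities, the tail consists of a slowly decreasing part and an oscillation caused by ties. The oscillation is smaller than every power of $k\log k/n$, and yet it decides the answer. The sign of the increments must also be controlled for all $r$ and for arbitrarily large $n$, where the error of the Poisson approximation is not small enough for our purpose.

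The paper is organized as follows. Section 2 collects the preliminary results. Section 3 separates the decreasing part from the oscillation (Theorem 1) and determines the threshold (Theorem 2). Section 4 discusses the scope of the results, Section 5 reviews earlier work, and Section 6 gives an intuitive explanation.

## 2. PRELIMINARY RESULTS

**Notation: *the equal probability tail***

Put $K=k-1$ and $\ell=\log k$. All statements are for $k$ sufficiently large. The constants $c,C>0$, and those implied by $O,\lesssim,\asymp$, do not depend on $k$, $r$ or the sample size. They may depend on parameters declared fixed, and on the constants in a hypothesis such as $\lambda\asymp\ell\log^2\ell$. The $o(1)$ terms are uniform in the same sense.

Consider $N$ trials and $k$ equiprobable cells, and let $a(N)$ be the tail [1.1]. We set

$$\lambda=N/k,\qquad \varepsilon=\sqrt{2\ell/\lambda}.$$

Let $M=\min_{j\ge2}X_j$, and let $Z$ be the number of $j\ge2$ with $X_j=M$. Define

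$$p(s)=P(X_1=M+s),\qquad p_j(s)=P(X_1=M+s,\ Z=j).$$

One more trial destroys the event in [1.1] exactly when $X_1=M+r$ and the trial falls in cell 1. It creates the event exactly when $X_1=M+r+1$, $Z=1$, and the trial falls in the minimal cell. Hence

$$\Delta(N)\equiv k\big(a(N)-a(N+1)\big)=p(r)-p_1(r+1). \qquad [2.1]$$

We also put $t_m=P(X_1=m+r,X_2=m)$, and denote by $Q_m$ the conditional probability, given this event, that $X_3,\dots,X_k$ all exceed $m$. Thus

$$p_1(r)=K\sum_m t_mQ_m. \qquad [2.2]$$

We shall use Chernoff's bound $P(X\le m)\le e^{-(\nu-m)^2/2\nu}$ for a binomial or Poisson variable with mean $\nu\ge m$.

**Results (properties of the increments)**

**Lemma 1.** If $a(N)\ge a(n)$ for every $N\le n$, then $n\notin\mathcal E_{k,r}$.

**Proof of Lemma 1.** Retain each trial falling in cell $j$ with probability $\theta_1/\theta_j$. Given their total $N\le n$, the retained counts are multinomial with equal probabilities. Cell 1 loses nothing, so the original counts satisfy the inequality in [1.1] whenever the retained ones do. Hence $\tau_r(\theta)\ge\mathbf E\,a(N)\ge a(n)$. ∎

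**Lemma 2.** For integers $s\ge0$ and $i\ge1$,

$$p_i(s+i)=\mathbf E\left[\binom Zi\frac{M^i}{(M+s)\cdots(M+s+i-1)}\ ;\ X_1=M+s-1\right]. \qquad [2.3]$$

**Proof of Lemma 2.** In an outcome counted on the left, move one trial from cell 1 to each of the $i$ minimal cells. This is a bijection onto the outcomes with $X_1=M+s-1$, $M\ge1$, and $i$ marked minimal cells. The fraction in [2.3] is the ratio of the old multinomial coefficient to the new one. ∎

**Lemma 3.** If $r\ge3\sqrt{\lambda\ell}$, then $\Delta(N)\ge0$.

**Proof of Lemma 3.** We may assume $N\ge r\ge1$. We have $P(X_1=m+r+1,X_2=m)=t_mb_m$, where

$$b_m=\frac{N-2m-r}{(k-2)(m+r+1)},\qquad \frac{t_{m+1}}{t_m}=b_m\,\frac{N-2m-r-1}{(k-2)(m+1)}.$$

Removing a trial from cells $3,\dots,k$ cannot increase the probability that they all exceed $m$. By [2.1] and [2.2],

$$\Delta(N)\ge K\sum_m t_m(1-b_m)Q_m. \qquad [2.4]$$

The sequence $b_m$ decreases. Let $m_*$ be the first index with $b_m\le1$. If $m_*=0$, there are no negative terms. Otherwise $N>km_*+Kr-2$, which gives $r\le1.02\lambda$, then $r\ge8\ell$ by the hypothesis, and then $m_*\le\lambda-0.9r$.

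For $m<m_*$ we have $t_{m+1}\ge b_mt_m$. So the negative terms of the sum in [2.4] have total absolute value at most $\sum_{m<m_*}(t_{m+1}-t_m)\le t_{m_*}$.

For $m_*\le m\le m_*+r/4$ we have $m\le\lambda-0.65r$ and $N-2m-r-1\ge(k-2)\lambda$. Therefore

$$\frac{t_{m+1}}{t_m}\ge\frac{\lambda^2}{(m+1)(m+r+1)}\ge1,\qquad 1-b_m\ge\frac{m-m_*}{2\lambda},\qquad Q_m\ge1-ke^{-(0.65r)^2/2\lambda}\ge\frac12 .$$

These terms contribute at least $c\,t_{m_*}r^2/\lambda\ge t_{m_*}$. ∎

**Lemma 4.** There is an absolute constant $A\ge20$ such that $\Delta(N)>0$ whenever $\lambda\ge\ell^A$ and $r\le3\sqrt{\lambda\ell}$.

**Proof of Lemma 4.** We assume $\lambda\ge\ell^{20}$, and all constants in this proof are absolute. Let $\nabla$ be the forward difference.

*A. Smoothness.* We claim that $p_1(r)\ge k^{-C}\lambda^{-1/2}$ and that, for $|s-r|\le5$, $0\le i\le3$, $1\le j\le3$,

$$|\nabla^ip_j(s)|\le\ell^C\lambda^{-(i+j-1)/2}p_1(r),\qquad \mathbf E\Big[\binom Z4;X_1=M+s\Big]\le\ell^C\lambda^{-3/2}p_1(r). \qquad [2.5]$$

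Let $f$ be the Poisson($\lambda$) mass function, $f_m$ its restriction to $(m,\infty)$, and $S(m)=\sum_{x\ge m}f(x)$. Conditioning independent Poisson counts on their sum gives

$$p_j(s)=\frac1{P_0}\binom Kj\sum_m f(m)^jf(m+s)\,f_m^{*(K-j)}\big(N-(j+1)m-s\big),\qquad [2.6]$$

where $P_0=e^{-N}N^N/N!\asymp N^{-1/2}$. The expectation in [2.5] has the same form, with $j=4$ and $f_{m-1}$ in place of $f_m$. It is treated below as the case $i=0$, $j=4$.

By unimodality, $\|\nabla f_m\|_1\lesssim\lambda^{-1/2}$. Use $i$ convolution factors for the differences, $\lceil k/2\rceil$ for their total mass, and bound the remaining ones by $f$. This gives

$$\|\nabla^if_m^{*(K-j)}\|_\infty\lesssim\lambda^{-i/2}S(m)^{k/2}N^{-1/2}.$$

Write $m=\lambda-v\sqrt\lambda$ and $\rho=r/\sqrt\lambda\le3\sqrt\ell$. The terms of [2.6] with $|v|>\lambda^{1/7}$ total $O(k^4e^{-c\lambda^{2/7}})$. For the others, Stirling's formula and $f(x+1)/f(x)=\lambda/(x+1)$ give

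$$f(m)\asymp\lambda^{-1/2}e^{-v^2/2},\qquad |\nabla^if(m+s)|\lesssim\lambda^{-(i+1)/2}(1+|v|+\rho)^ie^{-(v-\rho)^2/2}.$$

Put $v_1=\sqrt{2\ell-6\log\ell}$, $v_2=\sqrt{2\ell+4}$, and

$$J(v')=k\int_{v'}^{\ell}e^{-v^2/2-(v-\rho)^2/2}\,dv .$$

For $v<v_1$ we have $S(m)^{k/2}\le e^{-c\ell^{5/2}}$. For $v\ge v_1$ we have $Kf(m)\lesssim\ell^3\lambda^{-1/2}$. For $v>\ell$ the factor $e^{-v^2/2}$ is below $e^{-\ell^2/2}$. By Leibniz's rule, the left sides of [2.5] are therefore at most

$$\ell^C\lambda^{-(i+j)/2}\big(J(v_1)+e^{-c\ell^2}\big).$$

On the other hand, for $v_2\le v\le\ell$, Stirling's formula gives $t_m\asymp f(m)f(m+r)$, and Chernoff's bound gives $Q_m\ge1/2$. By [2.2], $p_1(r)\gtrsim\lambda^{-1/2}J(v_2)$.

Finally, $J(v_2)\ge k^{-C}$ and $J(v_1)\le\ell^CJ(v_2)$. Indeed, $v_2-v_1\lesssim\ell^{-1/2}\log\ell$, and the integrand has logarithmic derivative $O(\sqrt\ell)$ on $[v_1,v_2+1]$. The claim follows.

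*B. Cancellation.* Write $\doteq$ for equality up to $O\big(\ell^C(r+1)\lambda^{-3/2}p_1(r)\big)$, and put

$$h(s)=\mathbf E\big[Z/(X_1+1)\ ;\ X_1=M+s-1\big].$$

Lemma 2 with $i=1$ gives, for $s=r$ and $s=r+1$,

$$p_1(s+1)-p_1(s-1)\doteq2p_2(s-1)+3p_3(r)-s\,h(s).$$

The two left sides add up to $4\nabla p_1(r)+\nabla^3p_1(r-1)$. Hence

$$4\nabla p_1(r)\doteq2p_2(r-1)+2p_2(r)+6p_3(r)-rh(r)-(r+1)h(r+1). \qquad [2.7]$$

In Lemma 2 with $i=2$ and $s=r$, the fraction differs from 1 by at most $(2r+1)/(X_1+1)$. Since $P(X_1<\lambda/2)\le e^{-\lambda/8}$, [2.5] gives $p_2(r+2)-p_2(r-1)\doteq3p_3(r)$, and so

$$p_2(r)-p_2(r-1)\doteq p_3(r). \qquad [2.8]$$

By [2.1], $\Delta(N)\doteq p_2(r)+p_3(r)-\nabla p_1(r)$. Substituting [2.7] and [2.8], we obtain

$$4\Delta(N)\doteq rh(r)+(r+1)h(r+1).$$

Since $M\le N/K$, the right side is at least $(r+1)p_1(r)/(2\lambda)$. This exceeds the error when $\lambda\ge\ell^A$ and $A$ is large enough. ∎

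**Notation: *the Poisson tail***

From now on $A$ is fixed, and $\lambda$ is a real variable. Define the entire functions

$$f(z)=\frac{e^{-\lambda}\lambda^z}{\Gamma(z+1)},\qquad F(z)=\frac1{\Gamma(z)}\int_\lambda^\infty v^{z-1}e^{-v}dv,\qquad S=1-F .$$

They satisfy $F(z+1)-F(z)=f(z)$ and $\partial_\lambda F(z)=-f(z-1)$. On $(0,\infty)$, $F$ is the distribution function of a *continuous Poisson* variable $Y$, whose integer part is Poisson($\lambda$) (Marsaglia (1986), Ilienko (2013)).

For $k$ independent Poisson($\lambda$) counts, the tail is

$$T(\lambda)=T_r(\lambda)=\sum_{m\ge-r}f(m+r)S(m)^K .$$

The argument for [2.1] shows that $D(\lambda)\equiv-T'(\lambda)$ is the Poisson value of $p(r)-p_1(r+1)$. That is, $D(\lambda)=\sum_{m\ge0}g(m)$, where

$$g(z)=f(z+r)\big[S(z)^K-S(z+1)^K\big]-Kf(z+r+1)f(z)S(z+1)^{K-1}. \qquad [2.9]$$

**Lemma 5.** Let $E_1(v)=\int_v^\infty t^{-1}e^{-t}dt$. For $y>0$ we have $F'(y)=f(y-1)\,\omega(y)$, where

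$$\omega(y)=\int_0^\lambda e^vE_1(v)(1-v/\lambda)^{y-1}dv. \qquad [2.10]$$

Moreover:

A) For independent copies $Y_j$ of $Y$ and $s\ge0$, the probability $U_s(\lambda)=P(Y_1\le\min_{2\le j\le k}Y_j+s)$ is nonincreasing in $\lambda$.

B) If $\lambda\to\infty$ and $y/\lambda\to1$, then

$$\omega'(y)\sim-\frac1{2\lambda},\qquad \omega(y)=1+(1+o(1))\frac{\lambda-y}{2\lambda}+O(1/\lambda).$$

**Proof of Lemma 5.** The Laplace transforms in $\lambda$ of $f(y-1)$ and $S(y)$ are $(1+\sigma)^{-y}$ and $(1+\sigma)^{-y}/\sigma$. That of $E_1$ is $\log(1+\sigma)/\sigma$. So $F'=-S'$ is the convolution, in $\lambda$, of $E_1$ and $f(y-1)$, which is [2.10]. In particular, $\omega$ decreases in $y$.

A. If $F(y)$ is held fixed, then $dy/d\lambda=1/\omega(y)$, and

$$\frac{d}{d\lambda}F(y+s)=f(y+s-1)\Big(\frac{\omega(y+s)}{\omega(y)}-1\Big)\le0 .$$

Now $U_s=\mathbf EF(\min_jY_j+s)$, and the law of $F(\min_jY_j)$ does not depend on $\lambda$.

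B. By dominated convergence, $-\lambda\omega'(y)\to\int_0^\infty vE_1(v)dv=1/2$. The identity $f(\lambda)=\int_0^1f(\lambda+t-1)\omega(\lambda+t)dt$ then gives $\omega(\lambda)=1+O(1/\lambda)$. ∎

**Notation: *the intermediate range***

This is the range

$$\tfrac19\,\ell\log\ell\le\lambda\le\ell^A,\qquad r\le3\sqrt{\lambda\ell}, \qquad [2.11]$$

in which $\varepsilon\to0$ and $r=O(\lambda\varepsilon)$. Define $y_0$ by $KF(y_0)=1$, and put

$$\beta=\log(\lambda/y_0),\quad q=e^\beta,\quad u=e^{\beta(z-y_0)},\quad f_0=f(y_0+r),\quad W=\frac{3\log\ell}{\beta},\quad \zeta=\frac{\log^2\ell}{\ell}.$$

Let $y_-$ and $y_+$ be points of $\mathbb Z+\frac12$ nearest to $\lambda-10\lambda\varepsilon$ and $y_0+W$. Our scale of reference is

$$B=K\int_{y_-}^{y_+}f(y)f(y+r)S(y)^Kdy .$$

A quantity which is $O(k^{-10})$ will be called *negligible*.

**Lemma 6.** In the range [2.11], the following hold.

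A) $\beta\sim\varepsilon$. If $\lambda\asymp\ell\log^2\ell$, then $1/\beta=1/\varepsilon-1/3+o(1)$.

B) Let $z=y+it$, with $y_--2\le y\le y_++2$ and $|t|\le2/\varepsilon$. Then $|f(z)|\asymp f(y)$, $|f(z+r)|\asymp f(y+r)$ and $|F(z)|\asymp F(y)$. A bounded shift of $y$ changes $f(y)$ and $f(y+r)$ by factors $1+o(1)$.

C) If also $y\ge y_0-W$, then

$$KF(z)=u(1+O(\zeta)),\qquad Kf(z)=(q-1)u(1+O(\zeta)),\qquad f(z+r)=f_0\,u\,e^{O(\zeta+r|z-y_0|/\lambda)}.$$

D) $B\gtrsim f_0\ge k^{-2}$, $KF(y_-+2)\le k^{-90}$, and $S(y_+-2)^K\le e^{-c\ell^3}$.

**Proof of Lemma 6.** Everything follows from two estimates:

$$(\log f)'(z)=\log(\lambda/z)+O(1/\lambda)\qquad(y\ge\lambda/2), \qquad [2.12]$$

$$F(z)=\frac{zf(z)}{\lambda-z}\big(1+O(1/\ell)\big)\qquad(\lambda/2\le y\le\lambda-\lambda\varepsilon/2,\ |t|\le2/\varepsilon). \qquad [2.13]$$

The first is the usual estimate of the digamma function. For the second, write

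$$F(z)=f(z-1)\int_0^\infty(1+v/\lambda)^{z-1}e^{-v}dv .$$

Replacing the power by $e^{(z-1)v/\lambda}$ changes it by $O(v^2\lambda^{-1}e^{(y-1)v/\lambda})$. The relative error in the integral is thus $O(\lambda/(\lambda-y)^2)=O(1/\ell)$.

By Stirling's formula, $F(\lambda-b\lambda\varepsilon)=k^{-b^2+o(1)}$ for $1/2\le b\le11$, and

$$\ell+O(\log\ell)=\lambda\big(1-(1+\beta)e^{-\beta}\big)=\tfrac12\lambda\beta^2\big(1-\tfrac23\beta+O(\beta^2)\big).$$

This proves A. Parts B and C follow by integrating [2.12] and applying [2.13], because $\varepsilon^{-2}/\lambda=O(1/\ell)$, $W^2/\lambda=O(\zeta)$ and $W/(\lambda\varepsilon)=O(\zeta)$.

For D, restrict the integral $B$ to $[y_0-1/\varepsilon,y_0]$ and use C. Also $|y_0+r-\lambda|\le1.2\lambda\varepsilon$, so $f_0\ge k^{-2}$. The last two bounds follow from the estimate of $F$ above and from C. ∎

**Lemma 7.**

A) Let $\ell/2\le\lambda\le\ell^A$, $r\le\ell^2$, $k'\in\{k-1,k\}$ and $|N/k'-\lambda|\le k^{-0.45}$. The equal probability tail with $k'$ cells and $N$ trials is $T(\lambda)\big(1+O(k^{-1/3})\big)$.

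B) In the range [2.11], with $\lambda=N/k$, we have $\Delta(N)=D(\lambda)+O(k^{-1/3}B)$.

**Proof of Lemma 7.** Let $\varphi$ be a nondecreasing function of $d\in\{k-2,k-1\}$ counts, with values in $[0,1]$. Let $\Phi(\nu)$ be its mean for independent Poisson($\nu$) counts. Its mean for $N'$ equiprobable trials is nondecreasing in $N'$. By the concentration of the Poisson total, if $|N'/d-\lambda|\le2k^{-0.45}$, this mean lies between

$$\Phi(\lambda-3k^{-0.45})-e^{-\ell^3}\quad\text{and}\quad\Phi(\lambda+3k^{-0.45})+e^{-\ell^3}. \qquad [2.14]$$

Also, counts exceeding $\ell^{A+3}$ can be neglected. For smaller values, the joint probabilities of one or two cells equal the Poisson ones up to a factor $1+O(k^{-0.44})$, by the explicit formulas.

A. Condition on $X_1=m+r$, and let $\varphi$ be the indicator that all the other counts are at least $m$. Then $|\Phi'|\le1$, since $\Phi'$ is the probability that one count equals $m-1$ and the rest are at least $m$. So the conditional probability is $S(m)^K+O(k^{-0.44})$.

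Let $m_0$ and $m_1$ be the last integers with $KF(m_0)\le1$ and $KF(m_1)\le\ell^2$. By [2.14], the terms $m>m_1$ total $O(e^{-\ell^2/2})$. The error in the remaining terms is $O\big(k^{-0.44}F(m_1+r+1)\big)$, whereas $T(\lambda)\gtrsim F(m_0+r+1)\ge1/K$.

The Poisson distribution function is log-concave, and $F(m+1)\le(1+\lambda)F(m)$ for $m\ge1$. Therefore

$$\frac{F(m_1+r+1)}{F(m_0+r+1)}\le\frac{F(m_1+1)}{F(m_0+1)}\le(1+\lambda)\ell^2 ,$$

which proves A.

B. For $s\in\{r,r+1\}$, both $p_1(s)$ and $p(s)$ have the form

$$K\sum_mP(X_1=m+s,X_2=m)\ \mathbf E[\varphi\mid X_1=m+s,X_2=m],$$

where $\varphi$ is a function of $X_3,\dots,X_k$. For $p_1$, it is the indicator that all of them exceed $m$. For $p$, it is the indicator that all are at least $m$, divided by one plus the number equal to $m$.

Both functions are nondecreasing. With $f,S$ taken at $\nu$,

$$|\Phi'(\nu)|\le d\big(f(m-1)+f(m)\big)S(m)^{d-1}\le1+\nu ,$$

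where for $m=0$ we use $de^{-\nu}\le1$. The terms $m>y_+$ are negligible. By [2.14], the others produce an error

$$O(k^{-0.43})\,K\sum_{m<y_+}f(m)f(m+s).$$

By Lemma 6, $K$ times this sum is at most $\ell^CB$. ∎

## 3. MAIN RESULTS

The first result expresses the rate of decrease of the Poisson tail as a positive term plus an exponentially small oscillation. We put

$$G=\Gamma(1+2\pi i/\beta),\qquad\text{so that}\qquad |G|\sim2\pi\beta^{-1/2}e^{-\pi^2/\beta}. \qquad [3.1]$$

**Theorem 1.** Fix $\eta>0$ and $\gamma\in(0,1)$. In the range [2.11],

$$D(\lambda)=(1+o(1))\frac{2r+1}{4\lambda}B+R,\qquad |R|\lesssim B\,e^{-(\pi^2-\eta)/\varepsilon}. \qquad [3.2]$$

If moreover $r\le\ell^\gamma$ and $\lambda\asymp\ell\log^2\ell$, then $B\sim f_0$ and

$$R=\frac{4\pi}{\varepsilon}|G|\,f_0\big(\sin(2\pi y_0+\arg G)+o(1)\big). \qquad [3.3]$$

**Proof of Theorem 1.** By Lemma 6.D, the terms of $\sum g(m)$ outside $[y_-,y_+]$ have a negligible sum. Negligible quantities are $o(B/\lambda)$, and will be absorbed in the first term of [3.2]. We compare the remaining sum with the integral of $g$.

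*A. The integral.* Let

$$\psi(y)=-\big(S(y)^K\big)'=Kf(y-1)\omega(y)S(y)^{K-1}.$$

Insert in [2.9] the identities

$$S(y)^K-S(y+1)^K=\int_0^1\psi(y+t)dt,\qquad f(y+r+1)=\int_0^1f(y+r+t)\,\omega(y+r+t+1)dt .$$

Shifting the variable by at most 1 produces negligible boundary terms. Up to these,

$$\int_{y_-}^{y_+}g=\int_{y_-}^{y_+}\psi(y)\int_0^1f(y+r+t-1)\Big(1-\frac{\omega(y+r+t)}{\omega(y)}\Big)dt\,dy .$$

By Lemma 5.B, the parenthesis is $(1+o(1))(r+t)/(2\lambda)$. By Lemma 6.B, the whole expression is $(1+o(1))(2r+1)B/(4\lambda)$.

*B. The difference between sum and integral.* Fix a small $\eta'>0$, and put $H=(\pi/2-\eta')/\beta$. Let $\mathcal C_+$ and $\mathcal C_-$ be the upper and lower halves of the boundary of the rectangle $[y_-,y_+]\times[-H,H]$, both running from $y_-$ to $y_+$. By the residue theorem,

$$\sum_{y_-<m<y_+}g(m)-\int_{y_-}^{y_+}g=\int_{\mathcal C_+}\frac{g(z)\,dz}{e^{-2\pi iz}-1}+\int_{\mathcal C_-}\frac{g(z)\,dz}{e^{2\pi iz}-1}. \qquad [3.4]$$

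The kernels have modulus at most 1 on the vertical sides, and at most $2e^{-2\pi H}$ on the horizontal sides. From [2.9] and Lemma 6.B,

$$|g(z)|\lesssim Kf(y)f(y+r)\max\big(|S(z)|,|S(z+1)|\big)^{K-1}.$$

For $y\le y_0$ the last factor is $O(1)$, and $S(y)^K\gtrsim1$. For $y\ge y_0$ it is $O(e^{-c|u|})$ by Lemma 6.C, since $\operatorname{Re}u\ge c|u|$ in the rectangle.

The vertical sides are therefore negligible. On a horizontal side,

$$\int|g|\lesssim B+f_0\int_0^\infty\varepsilon\,e^{C\varepsilon w}\exp(-ce^{\beta w})\,dw\lesssim B .$$

We take for $R$ the contribution of the horizontal sides. For $\eta'\le\eta/7$, this proves [3.2].

*C. The leading oscillation.* Let $r\le\ell^\gamma$ and $\lambda\asymp\ell\log^2\ell$. Then $W\asymp\log^2\ell$, and the relative errors in Lemma 6.C are $O(\ell^{\gamma-1})$. For $y<y_0-W$, [2.12] gives $Kf(y)f(y+r)\lesssim\varepsilon f_0e^{\beta(y-y_0)}$. Consequently,

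$$B\sim f_0\int_{\mathbb R}(q-1)u^2e^{-u}dy\sim f_0 .$$

Consider the function

$$g_0(z)=f_0\,u\big[e^{-u}-e^{-qu}-q(q-1)u\,e^{-qu}\big].$$

By the same estimates, on each horizontal side

$$\int|g-g_0|\le f_0\,\ell^{\gamma-1+o(1)}.$$

Apply [3.4] to $g_0$ as well. Its vertical sides, and its sum and integral outside $[y_-,y_+]$, are negligible. We obtain

$$R=\sum_{m\in\mathbb Z}g_0(m)-\int_{\mathbb R}g_0+O\big(f_0e^{-2\pi H}\ell^{\gamma-1+o(1)}\big). \qquad [3.5]$$

Since $1/\beta=O(\log\ell)$, we can fix $\eta'$ so small that $e^{2\pi\eta'/\beta}\le\ell^{(1-\gamma)/2}$. The error in [3.5] is then $o(f_0|G|)$.

For an integer $j$, put $\sigma=2\pi j/\beta$. Substituting $u$ for $y$ and using $q^{i\sigma}=1$, we find

$$\int_{\mathbb R}g_0(y)e^{2\pi ijy}dy=-f_0\,\frac{1-q^{-1}}{\beta}\,i\sigma\,\Gamma(1+i\sigma)\,e^{2\pi ijy_0}.$$

By Poisson summation, the main term of [3.5] is the sum of these coefficients over $j\ne0$. The terms $j=\pm1$ give [3.3], and the others total $o(f_0|G|)$. ∎

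Lemma 1 requires a comparison with *all* smaller sample sizes, including those at which the oscillation dominates. The next two lemmas provide it.

**Lemma 8.** Let $\lambda\asymp\ell\log^2\ell$ and $r\le\ell\sqrt{\log\ell}$. Put

$$\Psi(\lambda)=\log\frac{e^\beta-1}{\beta}+\sum_{i=1}^r\log\frac{\lambda}{y_0+i}.$$

Then, with $O$-terms of size $r/\ell+\ell^{-c}$,

$$T(\lambda)=\frac{f_0}{\beta}\,e^{O(r/\ell+\ell^{-c})},\qquad \log\big(kT(\lambda)\big)=\Psi(\lambda)+O(r/\ell+\ell^{-c}).$$

Moreover,

$$\Psi(\lambda)\sim\big(r+\tfrac12\big)\varepsilon,\qquad \Psi'(\lambda)\sim-\frac{(2r+1)\varepsilon}{4\lambda}.$$

**Proof of Lemma 8.** Here $r=o(\lambda\varepsilon)$, so $f(m+r+1)/f(m+r)\ge e^{\beta/2}$ for $m\le y_0$. The terms of $T$ with $|m-y_0|>W$ therefore total $O(\ell^{-1}f_0/\beta)$.

For the other terms, Lemma 6.C gives

$$f(m+r)=f_0\,u\,e^{O(\zeta+r/\ell)},\qquad S(m)^K=e^{-u}+O(\zeta ue^{-u/2}).$$

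By Poisson summation, $\sum_{m\in\mathbb Z}ue^{-u}=\beta^{-1}(1+O(|G|))$, and $|G|\le\ell^{-c}$. This proves the first formula. The second follows from

$$Kf_0=(q-1)(1+O(\zeta))\prod_{i=1}^r\frac{\lambda}{y_0+i}.$$

For $0\le i\le r$ we have $\log(\lambda/(y_0+i))\sim\varepsilon$. By Lemma 5,

$$\frac{dy_0}{d\lambda}=\frac1{\omega(y_0)}=1-(1+o(1))\frac\varepsilon2 . \qquad [3.6]$$

So each of these logarithms, including $\beta$, has derivative $-(1+o(1))\varepsilon/(2\lambda)$. Finally, the function $\log((e^\beta-1)/\beta)$ vanishes at $\beta=0$ with slope $1/2$. ∎

**Lemma 9.** If $n\asymp k\ell\log^2\ell$ and $r\le\ell\sqrt{\log\ell}$, then $a(N)>a(n)$ for every $N\le n-k\ell$.

**Proof of Lemma 9.** Put $\Lambda=n/k$ and $\varepsilon_n=\sqrt{2\ell/\Lambda}$. By Lemmas 7.A and 8,

$$\log\big(ka(n)\big)\sim\big(r+\tfrac12\big)\varepsilon_n . \qquad [3.7]$$

In particular, $a(n)=k^{-1+o(1)}$. Let $\delta\le1/16$ be a small constant, chosen in case C. In cases A to C, Lemma 7.A allows us to replace $a(N)$ by $T(\lambda)$.

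*A. Consider the case $\delta\Lambda\le\lambda\le\Lambda-\ell$.* By Lemma 8, $\Psi(\lambda)-\Psi(\Lambda)\gtrsim(r+1)/\log^3\ell$. This exceeds the error terms.

*B. Consider the case $\ell/2\le\lambda\le\delta\Lambda$, $r\ge1$.* Taking integer parts shows that $T_{r-1}\le U_r\le T_r$. By Lemma 5.A, $T_r(\lambda)\ge T_{r-1}(\delta\Lambda)$. By Lemma 8,

$$\log\big(kT_{r-1}(\delta\Lambda)\big)\sim\big(r-\tfrac12\big)\delta^{-1/2}\varepsilon_n\ge\tfrac43\big(r+\tfrac12\big)\varepsilon_n ,$$

which exceeds [3.7].

*C. Consider the case $\ell/2\le\lambda\le\delta\Lambda$, $r=0$.* Now $kT_0(\lambda)$ is the expected number of minimal counts among $k$. It is at least one plus the probability of a tie for the minimum.

Let $M',M''$ be the minima of two disjoint groups of $\lfloor k/2\rfloor$ counts. With probability at least $1-e^{-3}-1/4>1/2$, $M'$ belongs to

$$I=\{m\ge0\mid F(m)\le8/k,\ F(m+1)\ge1/(2k)\}.$$

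For integers $0\le x\le\lambda$, Stirling's formula gives $f(x)\gtrsim\lambda^{-1/2}e^{-(\lambda-x)^2/\lambda}$. Hence every positive $m\in I$ satisfies $m\le\lambda(1-\varepsilon/2)$, and so

$$F(m+1)/F(m)\ge\lambda/m\ge e^{\varepsilon/2}.$$

Since $\varepsilon\le2$, it follows that $|I|\le C/\varepsilon$. By the Cauchy-Schwarz inequality, $P(M'=M'')\ge1/(4|I|)$. The count left over when $k$ is odd is the unique minimum with probability at most $1/k$. Thus

$$kT_0(\lambda)\ge1+c_1\varepsilon\ge1+c_1\delta^{-1/2}\varepsilon_n ,$$

with $c_1$ absolute. We choose $\delta\le c_1^2$ and compare with [3.7].

*D. Consider the case $\lambda<\ell/2$.* Here $a(N)\ge P(X_1=0)\ge k^{-1/2-o(1)}>a(n)$. ∎

**Theorem 2.** Fix $\gamma\in(0,1)$, and put

$$L=\log\frac{\log k}{2r+1},\qquad c_0=\frac{\pi^2}{3}+\log\frac{64}{\pi^5}=1.725\ldots$$

For all sufficiently large $k$, every $\mathcal E_{k,r}$ is finite. As $k\to\infty$:

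A) Uniformly in $0\le r\le(\log k)^\gamma$,

$$\max\mathcal E_{k,r}=\frac2{\pi^4}\,k\log k\,\Big(L+\frac72\log L+c_0+o(1)\Big)^2, \qquad [3.8]$$

$$|\mathcal E_{k,r}|=(1-o(1))\max\mathcal E_{k,r}. \qquad [3.9]$$

B) Uniformly in $r>(\log k)^\gamma$, no element of $\mathcal E_{k,r}$ exceeds

$$\frac2{\pi^4}\big((1-\gamma)^2+o(1)\big)\,k\log k\,(\log\log k)^2 .$$

**Proof of Theorem 2.** We use the variable $x=\pi^2/\varepsilon$, so that $\lambda=2\ell x^2/\pi^4$. Put $x_r=L+\frac72\log L+c_0$.

Let $r\le\ell^\gamma$ and $x\asymp\log\ell$. Theorem 1 then reads

$$D(\lambda)=\frac{(2r+1)f_0}{4\lambda}\Big\{1+\kappa\sin(2\pi y_0+\arg G)+o(1+\kappa)\Big\}, \qquad [3.10]$$

where, by [3.1] and Lemma 6.A,

$$\kappa=\frac{16\pi\lambda|G|}{(2r+1)\varepsilon}\sim64\pi^2\varepsilon^{-7/2}e^{L+\pi^2/3-x}=\Big(\frac xL\Big)^{7/2}e^{x_r-x}. \qquad [3.11]$$

Note that $x_r\sim L\asymp\log\ell$. Fix a small $\delta>0$.

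*Upper bound in A.* We show that $\Delta(N)>0$ whenever $x\ge x_r+\delta$. For $x\le2\log\ell$, we have $\kappa\le e^{-\delta}+o(1)$, and [3.10] and Lemma 7.B apply. For $x\ge2\log\ell$ and $\lambda\le\ell^A$, the remainder in [3.2], with $\eta=1$, is $o(B/\lambda)$, and Lemma 7.B applies again. For $\lambda\ge\ell^A$ we use Lemma 4.

Thus $a(N)$ decreases from $N_0=\lceil2k\ell(x_r+\delta)^2/\pi^4\rceil$ onwards. Put $n_1=N_0+\lceil k\ell\rceil$. By Lemma 9, $a(N)>a(n_1)$ for $N\le N_0$. Hence every $n\ge n_1$ satisfies the hypothesis of Lemma 1. Finally, $n_1\le2k\ell(x_r+2\delta)^2/\pi^4$.

*Proof of B.* Let $\ell^\gamma<r\le\ell\sqrt{\log\ell}$ and $x\ge(1-\gamma+\delta)\log\ell$. For $\eta$ small enough in terms of $\delta$,

$$e^{-(\pi^2-\eta)/\varepsilon}=o(\ell^{\gamma-1}x^{-2})=o(r/\lambda).$$

So $\Delta(N)>0$ by [3.2] and Lemmas 7.B and 4. We conclude with Lemmas 9 and 1, as above.

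Let $r>\ell\sqrt{\log\ell}$. Lemmas 3 and 4 cover every $N$ outside the range [2.11]. Inside that range, $(2r+1)/\lambda\ge\varepsilon^2$, so the first term of [3.2] dominates. Therefore $a(N)$ is nonincreasing for all $N$, and $\mathcal E_{k,r}$ is empty.

*Construction of the counterexamples.* Let $r\le\ell^\gamma$ and $\lambda=n/k\asymp\ell\log^2\ell$. Suppose that some $\lambda'\in[\lambda-3,\lambda)$ satisfies

$$T(\lambda')\le(1-\ell^{-3})\,T(\lambda). \qquad [3.12]$$

Consider the configuration

$$\theta=\Big(\frac{\lambda'}n,\dots,\frac{\lambda'}n,\ 1-\frac{K\lambda'}n\Big). \qquad [3.13]$$

Dropping cell $k$ from the minimum in [1.1] can only increase the tail. Given their total $N'$, the first $K$ counts are multinomial with equal probabilities. Also, $|N'/K-\lambda'|\le k^{-0.45}$ except with negligible probability. By Lemma 7.A and [3.12],

$$\tau_r(\theta)\le T(\lambda')\big(1+O(k^{-1/3})\big)<a(n).$$

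Thus [3.12] implies $n\in\mathcal E_{k,r}$.

*Lower bound in A.* Take any $\lambda_1\asymp\ell\log^2\ell$. On $[\lambda_1,\lambda_1+3]$, Lemma 8 and its proof show that $\beta$ changes by $O(\varepsilon/\lambda)$, and that $f_0$ changes by a factor $1+o(1)$. Hence $G$ also changes by a factor $1+o(1)$. By [3.6], $dy_0/d\lambda=1+o(1)$.

Integrating [3.10], we obtain, for some phase $\phi$ and uniformly in $0\le t\le3$,

$$T(\lambda_1+t)-T(\lambda_1)=\frac{(2r+1)f_0}{4\lambda_1}\Big\{-t+\frac{\kappa}{2\pi}\big(\cos(2\pi t+\phi)-\cos\phi\big)+o(1+\kappa)\Big\}. \qquad [3.14]$$

Here $f_0$ and $\kappa$ are evaluated at $\lambda_1$. By Lemma 8, the factor before the braces is at least $\ell^{-2}T(\lambda_1)$.

First let $\lambda_1$ correspond to $x=x_r-\delta$. Then $\kappa\to e^\delta>1$, so the expression in braces increases by a fixed positive amount over some subinterval of $[0,3]$. Therefore [3.12] holds for some $n\ge k\lambda_1$. Since $\delta$ is arbitrary, [3.8] follows.

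Next let $\lambda_1$ correspond to $\delta\log\ell\le x\le x_r-\sqrt{\log\ell}$. Then $\kappa\to\infty$ uniformly. Every $t\in[2,3]$ is preceded in $[0,t)$ by a point where the cosine equals $-1$. So [3.12] holds whenever $t=n/k-\lambda_1\in[2,3]$ and $\cos(2\pi t+\phi)\ge-1+\delta$.

This accounts for all but a proportion $O(\sqrt\delta)$ of the sample sizes in this range of $x$. The range itself contains all but a proportion $O(\delta^2)+o(1)$ of the integers up to $\max\mathcal E_{k,r}$. Letting $\delta\to0$ proves [3.9]. ∎

**Corollary 1.** For all sufficiently large $k$, the Gupta-Nagel conjecture fails for only finitely many pairs $(n,r)$. The largest such $n$ occurs only with $r=0$, and it equals

$$\frac2{\pi^4}\,k\log k\,\Big(\log\log k+\frac72\log\log\log k+c_0+o(1)\Big)^2 .$$

A proportion $1-o(1)$ of the smaller sample sizes are counterexamples with $r=0$.

**Proof of Corollary 1.** Apply Theorem 2 with $\gamma=1/2$. Passing from $r=0$ to $r\ge1$ lowers $L$ by at least $\log3$. Since $r<n$, each $n$ occurs in finitely many pairs. ∎

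## 4. DISCUSSION

Theorem 2 shows how far the statement of Gastaldi (2005) can be recovered by a condition on the sample size. For large $k$, it holds for all amplitudes once $n$ passes the threshold of Corollary 1. The leading constant of this threshold cannot be lowered even by allowing a small proportion of exceptions, because of [3.9].

The counterexamples [3.13] have $k-1$ equal small cells and one large cell. For given $\theta_1$, this is the most unequal choice of the other probabilities, which explains why a study of the slippage configurations does not detect them.

The results have some limitations. They are asymptotic in $k$, and we give no numerical value beyond which they apply. Part B of Theorem 2 is only an upper bound. Also, by Lemma 8, the tail equals $k^{-1+o(1)}$ in the counterexamples we construct. These concern the exact minimization problem, at probabilities far below the usual confidence levels.

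## 5. HISTORICAL BACKGROUND

The tail [1.1] is the probability of a correct selection for the rule of Gupta and Nagel (1967), which retains the cells whose counts are within $r$ of the smallest. Its minimizer is the least favorable configuration of that rule. For a different procedure, based on inverse sampling, Chen (1985) showed that equal probabilities are least favorable.

Gastaldi (2005) is the closest earlier work on the fixed-sample problem. The monotonicity in the number of trials used in Lemmas 3 and 7 also underlies the weights of his decomposition into binomial components. Poissonization of allocation problems is classical; see Kolchin, Sevast'yanov and Chistyakov (1978).

The oscillation of discrete extremes goes back to Anderson (1970). For geometric samples, the number of tied extremes was studied by Brands, Steutel and Wilms (1994) and by Kirschenhofer and Prodinger (1996). Fourier series with Gamma function coefficients, such as the one in Theorem 1, are familiar from that literature.

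Anderson, Coles and Hüsler (1997) showed that a continuous Gumbel limit appears for Poisson maxima when the mean grows fast enough. For multinomial counts, Ottolini (2020) treats oscillations and ties when $n/k$ is fixed. Gnedin, Janson and Malinovsky (2025) treat them in stopped schemes with $n/k\sim\log k$.

Our threshold lies in the range $n/(k\log k)\to\infty$, where the oscillation disappears from the limit law. We are not aware of an earlier determination of the point at which it ceases to affect monotonicity.

## 6. A STATISTICALLY INTUITIVE ARGUMENT

The following observations are informal and are not used in the proofs. Take $r=0$, so that $ka(n)$ is the expected number of cells tied for the minimum.

*Observation 1.* By putting some extra probability in one cell, Nature reduces the number of trials available to the others. The large cell then hardly competes for the minimum. So the conjecture fails whenever a somewhat smaller sample would produce fewer ties.

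*Observation 2.* On the whole, ties become rarer as $\lambda=n/k$ grows. The expected number of minimal cells is about $1+\varepsilon/2$, and it falls at the rate $\varepsilon^3/(8\log k)$. However, it also depends on the position of the typical minimum $y_0$ between two integers. The minimum has a Gumbel shape of width $1/\varepsilon$, so this periodic effect has size about $e^{-\pi^2/\varepsilon}$.

The two effects balance when $\pi^2/\varepsilon\approx\log\log k$, that is, when $n\approx(2/\pi^4)\,k\log k\,(\log\log k)^2$.

## REFERENCES

Anderson, C. W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *Journal of Applied Probability*, 7, 99-113.

Anderson, C. W., Coles, S. G. and Hüsler, J. (1997). Maxima of Poisson-like variables and related triangular arrays. *The Annals of Applied Probability*, 7, 953-971.

Brands, J. J. A. M., Steutel, F. W. and Wilms, R. J. G. (1994). On the number of maxima in a discrete sample. *Statistics and Probability Letters*, 20, 209-217.

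Chen, P. (1985). Subset selection for the least probable multinomial cell. *Annals of the Institute of Statistical Mathematics*, 37, 303-314.

Gastaldi, T. (2005). On the minimization of multinomial tails and the Gupta-Nagel conjecture. *Journal of Multivariate Analysis*, 94, 70-108.

Gnedin, A., Janson, S. and Malinovsky, Y. (2025). Maximal counts in the stopped occupancy problem. arXiv:2506.20411.

Gupta, S. S. and Nagel, K. (1967). On selection and ranking procedures and order statistics from the multinomial distribution. *Sankhya*, Series B, 29, 1-34.

Ilienko, A. (2013). Continuous counterparts of Poisson and binomial distributions and their properties. arXiv:1303.5990.

Kirschenhofer, P. and Prodinger, H. (1996). The number of winners in a discrete geometrically distributed sample. *The Annals of Applied Probability*, 6, 687-694.

Kolchin, V. F., Sevast'yanov, B. A. and Chistyakov, V. P. (1978). *Random Allocations*. Winston, Washington.

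Marsaglia, G. (1986). The incomplete Γ function as a continuous Poisson distribution. *Computers and Mathematics with Applications*, 12B, 1187-1190.

Ottolini, A. (2020). Oscillations for order statistics of some discrete processes. arXiv:2010.09071.
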